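# A Fixed Point Proof of the Limit Theorem for Local Polynomial Quasi-Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

The main theorem of Fan, Heckman and Wand gives the joint asymptotic distribution of a local polynomial quasi-likelihood fit of degree $p\ge1$ in one covariate, with two bias terms, at interior and boundary points. In this article we give a short proof. The estimator is the fixed point of a scoring map built from the equivalent kernels, and its bias is the fixed point of the expected map. One first order estimate shows that both maps are nearly constant, so both fixed points can be read off. Neither the convexity lemma nor a second order expansion of the Hessian is needed. Under the original concavity, smoothness and non-degeneracy assumptions we obtain a linear representation of the estimator whenever $h\to0$ and $nh\to\infty$. The normal limit then holds if and only if the weighted errors satisfy Lindeberg's condition. The original proof uses a condition of this kind without listing it, and an example shows that it cannot be omitted.

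KEY WORDS: Asymptotic bias; boundary effects; contraction; equivalent kernel; Fisher scoring; Lindeberg condition; local likelihood.

## 1. INTRODUCTION

Quasi-likelihood (Wedderburn 1974) allows a regression model to be fitted from a mean-variance relationship alone, and local likelihood (Tibshirani and Hastie 1987) removes the need for a parametric mean. Fan, Heckman and Wand (1995), hereafter FHW, combined the two ideas with kernel weighted polynomial fitting. Their results for one covariate and degree $p\ge1$ rest on their Main Theorem, which gives the joint normal limit of the fitted coefficients and their bias to second order. Our references to FHW are to the manuscript dated 20 November 1992.

FHW expand the criterion to third order about the Taylor coefficients of the target function. They then apply a second order refinement of the convexity lemma of Pollard (1991). To reach the second bias term they expand the Hessian and its inverse to two terms, evaluate a product of three moment matrices, and convert the result to kernel integrals by cofactors.

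Several other arguments are available for estimators of this type. The shortest that we know is the Basic Corollary of Hjort and Pollard (1993). Like the approximation lemma of FHW, it requires a stochastically bounded normalized score. At the Taylor coefficients this generally confines the bandwidth $h$ to $nh^{2p+3}=O(1)$, a range in which the second bias term is negligible. Fan, Wu and Feng (2009, Theorem 1) make this restriction explicit in their extension of FHW. Kristensen and Lee (2019), working with time series, first prove consistency and then expand the score, using third derivatives for the higher order bias. Kong, Linton and Xia (2010) derive uniform Bahadur representations for local M-estimators.

In this article we study one step of Fisher scoring, with the information matrix frozen at the point of estimation. Because the equivalent kernels reproduce polynomials, the outcome of this step hardly depends on its starting value. The contraction principle then gives existence, consistency and linearization together. The same estimate applies to the expected step, and the two bias terms come from substituting its fixed point equation into itself. The argument covers all bandwidths with $h\to0$ and $nh\to\infty$.

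The general tools are not new. Contractions are used to solve estimating equations by Yuan and Jennrich (1998) and Jacod and Sørensen (2018). Local estimators are centered at their population versions by Hjort and Jones (1996) and Guerre and Sabbah (2012). Fan and Chen (1999) showed that one iteration from a good starting value matches the local quasi-likelihood estimator asymptotically. For equivalent kernels see Ruppert and Wand (1994) and Fan and Gijbels (1996). Our contribution is a combination of these ideas that removes the second order matrix analysis from the proof.

Section 2 sets up the notation. Section 3 states the theorem and shows that the one hypothesis we add, Lindeberg's condition, is implied by the conclusion of FHW. Section 4 compares the proofs. The conditions and proofs are in the Appendix.

## 2. QUASI-LIKELIHOOD AND EQUIVALENT KERNELS

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ of real random variables, where $X$ has density $f$. For a link $g$ and a working variance function $V$ put
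$$\mu(x)=E(Y|X=x),\qquad \sigma^2(x)=\operatorname{var}(Y|X=x),\qquad \eta=g(\mu),\qquad \rho=\{g'(\mu)^2V(\mu)\}^{-1}.$$
We do not assume that $\sigma^2=V(\mu)$. The quasi-likelihood $Q$ satisfies $\partial Q(s,y)/\partial s=(y-s)/V(s)$. Write $Z_i=(X_i-x)/h$ and $\varepsilon_i=Y_i-\mu(X_i)$. Given a kernel $K$ supported on $[-1,1]$, the estimator $\hat{\boldsymbol\beta}$ maximizes
$$\sum_{i=1}^n Q\big(g^{-1}\{\beta_0+\cdots+\beta_p(X_i-x)^p\},Y_i\big)\,h^{-1}K(Z_i).\tag{2.1}$$
Vectors are indexed by $r=0,\ldots,p$. The normalized error $\hat{\boldsymbol\beta}^*$ has entries $(nh)^{1/2}h^r\{r!\hat\beta_r-\eta^{(r)}(x)\}$.

We allow $x=x_n$ to be a sequence tending to a point $x_0\in\operatorname{supp}(f)$. This covers both a fixed interior point and a boundary sequence $x=x_0+ch$. Integrals are taken over
$$\mathcal A=\{z\in[-1,1]:x+hz\in\operatorname{supp}(f)\},$$
which is eventually $[-1,1]$ in the interior case. Dependence on $n$ is usually suppressed.

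Let $\mathbf v(z)=(1,z,z^2/2!,\ldots,z^p/p!)^T$ and define
$$\mathbf S=\int\mathbf v\mathbf v^TK\,dz,\qquad \mathbf K(z)=\mathbf S^{-1}\mathbf v(z)K(z).$$
By Cramer's rule the entries of $\mathbf K$ are the kernels $K_{r,p}(z;\mathcal A)$ of FHW. The definition gives the reproducing property
$$\int\mathbf K\mathbf v^T\,dz=\mathbf I.\tag{2.2}$$

In this notation the matrices of FHW are $\boldsymbol\Sigma_x=(\rho f)(x)\mathbf S$ and $\boldsymbol\Gamma_x=f(x)\sigma^2(x)\{V(\mu(x))g'(\mu(x))\}^{-2}\int\mathbf v\mathbf v^TK^2dz$. Their asymptotic covariance matrix is therefore
$$\boldsymbol\Omega=\boldsymbol\Sigma_x^{-1}\boldsymbol\Gamma_x\boldsymbol\Sigma_x^{-1}=\frac{\sigma^2(x)g'(\mu(x))^2}{f(x)}\int\mathbf K\mathbf K^Tdz.$$

## 3. THE LIMIT THEOREM

Put $\gamma_j=\eta^{(p+j)}(x)/(p+j)!$ for $j=1,2$, and $\kappa=(\rho f)'(x)/(\rho f)(x)$. The bias is described by
$$\mathbf a_1=\int\gamma_1z^{p+1}\mathbf K\,dz,\qquad 
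\mathbf a_2=\int\big\{\gamma_2z^{p+2}+\kappa z(\gamma_1z^{p+1}-\mathbf a_1^T\mathbf v)\big\}\mathbf K\,dz,\tag{3.1}$$
$$\mathbf b=(nh^{2p+3})^{1/2}\mathbf a_1+(nh^{2p+5})^{1/2}\mathbf a_2,$$
and the random error by
$$\mathbf U_n=\frac{g'(\mu(x))}{f(x)(nh)^{1/2}}\sum_{i=1}^n\varepsilon_i\mathbf K(Z_i).$$
Lindeberg's condition for the weighted errors is
$$h^{-1}E\big[\varepsilon_1^2K(Z_1)^2\,1\{|\varepsilon_1|K(Z_1)>\tau(nh)^{1/2}\}\big]\to0\quad\text{for every }\tau>0.\tag{L}$$

**Theorem 1.** Let $p\ge1$, $h\to0$ and $nh\to\infty$, and assume Conditions (1)–(5) of the Appendix. With probability tending to one, (2.1) has a unique maximizer. There are non-random vectors $\mathbf r_n=o\{(nh^{2p+5})^{1/2}\}$ such that
$$\hat{\boldsymbol\beta}^*-\mathbf b+\mathbf r_n=\mathbf U_n+o_P(1).\tag{3.2}$$
If (L) holds, then
$$\boldsymbol\Omega^{-1/2}(\hat{\boldsymbol\beta}^*-\mathbf b+\mathbf r_n)\to_{\mathrm D}N(\mathbf 0,\mathbf I_{p+1}).\tag{3.3}$$

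**Theorem 2.** Let $p\ge1$, $h\to0$ and $nh\to\infty$, and assume Conditions (1)–(5). If $\boldsymbol\Omega^{-1/2}(\hat{\boldsymbol\beta}^*-\mathbf d_n)\to_{\mathrm D}N(\mathbf 0,\mathbf I_{p+1})$ for some non-random vectors $\mathbf d_n$, then (L) holds.

*Remark 1.* Statement (3.3) is the Main Theorem of FHW, in both its interior and boundary forms, with $nh\to\infty$ in place of $nh^3\to\infty$. To match the constants put $\lambda_{r,j}=\int z^jK_{r,p}(z;\mathcal A)\,dz$. Entry $r$ of $\mathbf a_1$ is $\gamma_1\lambda_{r,p+1}$, which is their $a_{1,r+1}$. Entry $r$ of $\int z(\mathbf a_1^T\mathbf v)\mathbf K\,dz$ is $\gamma_1\sum_{j=0}^p\lambda_{j,p+1}\lambda_{r,j+1}/j!$, and by (2.2) only $j=r-1$ and $j=p$ contribute. Thus entry $r$ of $\mathbf a_2$ is
$$\gamma_2\lambda_{r,p+2}+\kappa\gamma_1\Big(\lambda_{r,p+2}-r\lambda_{r-1,p+1}-\frac1{p!}\lambda_{r,p+1}\lambda_{p,p+1}\Big),$$
which is their $a_{2,r+1}$.

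*Remark 2.* We have corrected two misprints, in each case following FHW's own calculations. Their definition of $\mathbf b$ omits the square roots, and their boundary region is printed with $x-hz$ for $x+hz$. We also read their assumption $p>0$ as applying to both forms of the theorem. It has to, since for $p=0$ the estimator does not depend on $V$, whereas $\mathbf a_2$ generally does.

*Remark 3.* FHW appeal to Lyapounov's condition in their proof, but assume no moment beyond the second. Condition (L) takes the place of that appeal, and by Theorem 2 it excludes no case in which (3.3) is true. The left side of (L) equals
$$\int K(z)^2E\big[\varepsilon_1^2\,1\{|\varepsilon_1|K(z)>\tau(nh)^{1/2}\}\,\big|\,X_1=x+hz\big]f(x+hz)\,dz.$$
By dominated convergence, (L) holds if $\varepsilon_1^2$ is uniformly integrable under the conditional laws near $x_0$. A locally bounded conditional moment of any order above two is enough.

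*Example 1.* For a Poisson response with $V(s)=s$ and the logarithmic link, $Q(e^t,y)=yt-e^t$ is concave, (L) holds by Remark 3, and $\kappa=\eta'(x)+f'(x)/f(x)$. Take $p=1$, an interior point and a symmetric kernel with moments $\nu_j$. Then $\mathbf K=(K,zK/\nu_2)^T$, and (3.1) gives
$$\mathbf a_1=(\gamma_1\nu_2,\ 0)^T,\qquad \mathbf a_2=\big(0,\ \{\gamma_2\nu_4+\kappa\gamma_1(\nu_4-\nu_2^2)\}/\nu_2\big)^T.$$

*Example 2.* The conditions listed by FHW do not imply a normal limit by themselves. Let $X$ be standard normal, $g$ the identity, $V=1$, $K$ uniform, $p=1$, $x=0$ and $h=n^{-1/5}$. Put $\pi(s)=\min(s^6,1)$ for $s\ne0$ and $\pi(0)=1$. Given $X=s$, let $Y$ take each of the values $\pm\pi(s)^{-1/2}$ with probability $\pi(s)/2$, and be zero otherwise. Then $\mu=0$ and $\sigma^2=1$ everywhere, and all of their conditions hold. However, the probability of a non-zero response in the window is at most $nh^7\to0$. Hence $P(\hat{\boldsymbol\beta}^*=\mathbf 0)\to1$.

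## 4. DISCUSSION

The proof consists of two estimates for one map, followed by the contraction principle and the central limit theorem. The savings have three sources.

First, the estimator is compared with the fixed point of the expected map, where the score has mean exactly zero. At the Taylor coefficients the score has mean of order $h^{p+1}$, so a term of order $h$ in the Hessian contributes to the second bias term and must be computed. With our centering the Hessian is needed only up to $o(1)$. This removes the second order approximation lemma, the third derivative of the criterion and the assumption $nh^3\to\infty$.

Second, one Lipschitz bound serves both the sample and the population. A convexity argument could also be centered at the population maximizer, but that point would first have to be constructed and expanded. Here concavity serves only to identify the fixed point as the unique global maximizer.

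Third, the equivalent kernels are present from the start. The matrix and cofactor identities of FHW are all replaced by (2.2), which holds by definition. Formula (3.1) also explains the second bias term. The first order fit leaves the residual $\gamma_1z^{p+1}-\mathbf a_1^T\mathbf v$, which is then tilted by the local slope $\kappa$ of $\log(\rho f)$.

## APPENDIX: PROOFS OF THEOREMS

**Conditions.**

(1) For each $y$ in the range of the response, $Q(g^{-1}(t),y)$ is differentiable and concave in $t\in\mathbb R$.

(2) The functions $f'$, $\eta^{(p+2)}$ and $\sigma^2$ are continuous near $x_0$, and $V'$ and $g''$ are continuous near $\mu(x_0)$.

(3) $V(\mu(x_0))>0$, $\sigma^2(x_0)>0$ and $g'(\mu(x_0))\ne0$.

(4) $K$ is a square integrable probability density with support $[-1,1]$.

(5) $f(x_0)>0$, and the smallest eigenvalue of $\mathbf S$ is bounded away from zero for large $n$.

At a boundary, Condition (2) means that $f$, $\eta$ and $\sigma^2$ agree on $\operatorname{supp}(f)$ with functions having this smoothness in a neighborhood of $x_0$. We denote these functions by the same letters.

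Conditions (1)–(3) follow from the corresponding conditions of FHW. Square integrability of $K$, and positivity of $f$ at an interior point, are implicit in their use of $\boldsymbol\Gamma_x$ and $\boldsymbol\Sigma_x^{-1}$. The eigenvalue bound holds whenever $\mathcal A$ contains a fixed interval of positive length, and so it holds in the interior. At a boundary, their fifth condition bounds $f$ below on an interval, understood to contain $x_0$. This gives our Condition (5) for $x=x_0+ch$, $|c|\le1$, apart from the degenerate case in which the window only touches that interval. At an endpoint of the support that case has $\boldsymbol\Sigma_x=\mathbf 0$, and there is nothing to assert.

We use two standard results.

*Contraction principle.* Let $B$ be the closed ball of radius $\delta$ about $\mathbf 0$ in $\mathbb R^{p+1}$. If $F:B\to\mathbb R^{p+1}$ has Lipschitz constant at most $\frac12$ and $|F(\mathbf 0)|<\delta/2$, then $F$ maps $B$ into itself and so has exactly one fixed point in $B$. The norm of this point is at most $2|F(\mathbf 0)|<\delta$.

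*Lindeberg–Feller theorem* (Kallenberg 2002, Theorem 5.12). For each $n$ let $\xi_{n1},\ldots,\xi_{nn}$ be independent and identically distributed with mean zero, and suppose that $nE\xi_{n1}^2\to1$. Then $\sum_i\xi_{ni}\to_{\mathrm D}N(0,1)$ if and only if $nE[\xi_{n1}^21\{|\xi_{n1}|>\tau\}]\to0$ for every $\tau>0$.

We now define the scoring map. Put $m=g^{-1}$ and $w=m'/V(m)$. Near $\eta(x_0)$ the functions $m''$ and $w'$ are continuous, and
$$q(t,y)\equiv\frac{\partial}{\partial t}Q(m(t),y)=w(t)\{y-m(t)\},\qquad \rho=w(\eta)m'(\eta).\tag{A.1}$$
In the coordinates $\theta_r=h^r\{r!\beta_r-\eta^{(r)}(x)\}$, the polynomial in (2.1) is $t_{\boldsymbol\theta}(Z_i)$, where
$$t_{\boldsymbol\theta}(z)=\sum_{r=0}^p\eta^{(r)}(x)\frac{(hz)^r}{r!}+\boldsymbol\theta^T\mathbf v(z).$$
Let
$$\Phi(\boldsymbol\theta)=\boldsymbol\theta+\frac1{nh(\rho f)(x)}\sum_{i=1}^nq(t_{\boldsymbol\theta}(Z_i),Y_i)\,\mathbf K(Z_i).$$
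Then $\Phi(\boldsymbol\theta)-\boldsymbol\theta$ is $(n\boldsymbol\Sigma_x)^{-1}$ times the gradient of (2.1) with respect to $\boldsymbol\theta$. By Condition (1), the fixed points of $\Phi$ are exactly the maximizers of (2.1), and they form a convex set.

Take $B$ to have radius $\delta=h+(nh)^{-1/4}$, which tends to zero. Let $L_n=\sup_B\|\Phi'\|$, which is a Lipschitz constant for $\Phi$ on $B$. Note that $|\mathbf K|\le CK$ for a constant $C$, by Conditions (4) and (5). Both lemmas assume Conditions (1)–(5), $p\ge1$, $h\to0$ and $nh\to\infty$.

**Lemma 1.** We have $EL_n\to0$ and $\operatorname{cov}(\mathbf U_n)=\boldsymbol\Omega+o(1)=O(1)$. For any non-random sequence $\boldsymbol\theta\in B$,
$$(nh)^{1/2}\{\Phi(\boldsymbol\theta)-E\Phi(\boldsymbol\theta)\}=\mathbf U_n+o_P(1).$$

**Proof.** Put $\omega_i=(1+|\varepsilon_i|)K(Z_i)$. Conditioning on $X_i=x+hz$ shows that $E\omega_i$ and $E\omega_i^2$ are $O(h)$, and gives the formula for $\operatorname{cov}(\mathbf U_n)$.

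Uniformly over $\boldsymbol\theta\in B$ and $|Z_i|\le1$ we have $t_{\boldsymbol\theta}(Z_i)\to\eta(x_0)$ and $\mu(X_i)\to\mu(x_0)$. Substituting $Y_i=\mu(X_i)+\varepsilon_i$ in (A.1), and writing $q'=\partial q/\partial t$, we obtain
$$q(t_{\boldsymbol\theta}(Z_i),Y_i)=w(\eta(x))\varepsilon_i+o(1)(1+|\varepsilon_i|),\tag{A.2}$$
$$q'(t_{\boldsymbol\theta}(Z_i),Y_i)=-\rho(x)+w'(\eta(x))\varepsilon_i+o(1)(1+|\varepsilon_i|),\tag{A.3}$$
where all the $o(1)$ factors are bounded by one non-random null sequence.

Insert (A.3) in
$$\Phi'(\boldsymbol\theta)=\mathbf I+\frac1{nh(\rho f)(x)}\sum_{i=1}^nq'(t_{\boldsymbol\theta}(Z_i),Y_i)\,\mathbf K(Z_i)\mathbf v(Z_i)^T.$$
The remainders contribute at most $o(1)(nh)^{-1}\sum_i\omega_i$ in norm, and this bound has mean $o(1)$. What is left does not depend on $\boldsymbol\theta$. Its entries have variance $O\{(nh)^{-1}\}$, and by (2.2) its mean is
$$\mathbf I-\int\mathbf K\mathbf v^T\,\frac{f(x+hz)}{f(x)}\,dz=o(1).$$
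Hence $EL_n\to0$.

Now insert (A.2) in $(nh)^{1/2}\{\Phi(\boldsymbol\theta)-E\Phi(\boldsymbol\theta)\}$. The leading terms give $\mathbf U_n$, because $w(\eta)/\rho=g'(\mu)$. The remainders give a centered sum of independent vectors, whose second moment is at most $o(1)h^{-1}E\omega_1^2=o(1)$. ∎

**Lemma 2.** For any bounded non-random sequence $\mathbf u$,
$$E\Phi(h^{p+1}\mathbf u)=h^{p+1}\mathbf a_1+h^{p+2}\{\mathbf a_2+O(|\mathbf u-\mathbf a_1|)+o(1)\}.$$

**Proof.** Let $\boldsymbol\theta=h^{p+1}\mathbf u$. Uniformly in $z\in\mathcal A$, Taylor's theorem gives
$$e(z)\equiv\eta(x+hz)-t_{\boldsymbol\theta}(z)=h^{p+1}(\gamma_1z^{p+1}-\mathbf u^T\mathbf v)+h^{p+2}\gamma_2z^{p+2}+o(h^{p+2})$$
and $(\rho f)(x+hz)/(\rho f)(x)=1+\kappa hz+o(h)$. By (A.1),
$$E\{q(t_{\boldsymbol\theta}(z),Y)\,|\,X=x+hz\}=w(t_{\boldsymbol\theta}(z))\{m(\eta(x+hz))-m(t_{\boldsymbol\theta}(z))\}=\rho(x+hz)e(z)+O\{e(z)^2\}.$$
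Since $p\ge1$, we have $e(z)^2=O(h^{2p+2})=o(h^{p+2})$. Therefore
$$E\Phi(\boldsymbol\theta)=h^{p+1}\mathbf u+\int(1+\kappa hz)\,e(z)\,\mathbf K(z)\,dz+o(h^{p+2}).$$
By (2.2) the coefficient of $h^{p+1}$ is $\mathbf u+\mathbf a_1-\mathbf u=\mathbf a_1$. The coefficient of $h^{p+2}$ is the integral defining $\mathbf a_2$ in (3.1), with $\mathbf u$ in place of $\mathbf a_1$. ∎

**Proof of Theorem 1.** The map $E\Phi$ has Lipschitz constant at most $EL_n\to0$ on $B$, and $E\Phi(\mathbf 0)=O(h^{p+1})=o(\delta)$ by Lemma 2. For large $n$ the contraction principle gives it a fixed point $\bar{\boldsymbol\theta}=h^{p+1}\mathbf u$ in $B$, with $\mathbf u$ bounded. Lemma 2 shows first that $\mathbf u=\mathbf a_1+O(h)$, and then that
$$\bar{\boldsymbol\theta}=h^{p+1}\mathbf a_1+h^{p+2}\mathbf a_2+o(h^{p+2}).$$
Thus $\mathbf r_n=\mathbf b-(nh)^{1/2}\bar{\boldsymbol\theta}$ is non-random and is $o\{(nh^{2p+5})^{1/2}\}$.

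By Lemma 1, $L_n=o_P(1)$ and $\Phi(\mathbf 0)=E\Phi(\mathbf 0)+O_P\{(nh)^{-1/2}\}=o_P(\delta)$. So, with probability tending to one, the contraction principle applies to $\Phi$ as well. It gives exactly one fixed point $\hat{\boldsymbol\theta}$ in $B$, and this point is interior to $B$. A convex set with an isolated point has no other point, so $\hat{\boldsymbol\theta}$ is the unique maximizer of (2.1) and $\hat{\boldsymbol\beta}^*=(nh)^{1/2}\hat{\boldsymbol\theta}$.

On the same event $|\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta}|\le\frac12|\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta}|+|\Phi(\bar{\boldsymbol\theta})-\bar{\boldsymbol\theta}|$, whence
$$|\hat{\boldsymbol\theta}-\Phi(\bar{\boldsymbol\theta})|\le L_n|\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta}|\le2L_n|\Phi(\bar{\boldsymbol\theta})-\bar{\boldsymbol\theta}|.$$
Since $\bar{\boldsymbol\theta}=E\Phi(\bar{\boldsymbol\theta})$, Lemma 1 gives $(nh)^{1/2}\{\Phi(\bar{\boldsymbol\theta})-\bar{\boldsymbol\theta}\}=\mathbf U_n+o_P(1)=O_P(1)$. It follows that $(nh)^{1/2}(\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta})=\mathbf U_n+o_P(1)$, which is (3.2).

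Finally, let $\boldsymbol\ell$ be a unit vector. By (2.2) and the Cauchy–Schwarz inequality, $1\le\int(\boldsymbol\ell^T\mathbf K)^2dz\int|\mathbf v|^2dz$, so $\boldsymbol\Omega^{-1}$ is bounded. Thus $\boldsymbol\ell^T\boldsymbol\Omega^{-1/2}\mathbf U_n$ has variance tending to one, and its summands are bounded by a constant times $(nh)^{-1/2}|\varepsilon_i|K(Z_i)$. Under (L) the Lindeberg–Feller theorem applies, and the Cramér–Wold device yields (3.3). ∎

**Proof of Theorem 2.** The vector $\mathbf T_n=\boldsymbol\Omega^{-1/2}\mathbf U_n$ has mean zero and covariance tending to $\mathbf I$. By (3.2) there are non-random $\mathbf s_n$ with $\mathbf T_n+\mathbf s_n\to_{\mathrm D}N(\mathbf 0,\mathbf I)$. Tightness forces $\mathbf s_n$ to be bounded. Then $\mathbf T_n+\mathbf s_n$ has bounded second moments, so its mean $\mathbf s_n$ tends to zero. Hence $\mathbf T_n\to_{\mathrm D}N(\mathbf 0,\mathbf I)$.

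Since $K$ is the leading entry of $\mathbf S\mathbf K$, the sum $R_n=\sum_i\varepsilon_iK(Z_i)$ is a non-random linear function of $\mathbf T_n$. Its variance is of exact order $nh$ by Conditions (2)–(5). So $R_n/\{\operatorname{var}(R_n)\}^{1/2}=\boldsymbol\ell_n^T\mathbf T_n$ with $|\boldsymbol\ell_n|\to1$. Passing to subsequences along which $\boldsymbol\ell_n$ converges, we see that this variable tends in distribution to $N(0,1)$. The necessity half of the Lindeberg–Feller theorem now gives (L). ∎
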